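\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\rbb{\mathbb{R}}
\def\Jc{\mathcal{J}}
\def\Cc{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Finite Horizon Capacity Law for Linear Direct Coupling Coherent Quantum Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a direct coupling coherent quantum observer can estimate $m$ constant commuting variables of a closed linear quantum plant when its output is not time averaged. The observers considered are closed, linear and time invariant, have unit static gain, and interact with the plant only through the estimated variables. Accuracy is measured by the relative mean square error over a prescribed finite horizon. We show that an observer of order $n$ which uses $N$ quanta has an error of at least $m/(n\log(1+4N/n))$. For $n\geq 2m$, this bound is attained to within a factor $1+o(1)$ whenever it tends to zero. For observers with a positive definite Hamiltonian, the optimal error is found up to absolute constant factors for all $m$, $n$ and $N$. In particular, if $N$ is unrestricted, the least order at which such an observer achieves a small error $\varepsilon$ is $m$ plus a term of order $\sqrt{m/\varepsilon}$. Estimating the variables separately requires a total order of the size $m/\sqrt{\varepsilon}$.
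\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system whose variables are made to follow those of a quantum plant by a physical interaction rather than by measurement; e.g., see \cite{MJ12,PET14}. In the direct coupling observer of \cite{PET14}, the plant and the observer together form a closed system. Petersen and Huntington \cite{PH16} showed that $m$ constant commuting variables of a complex linear plant can be estimated by such an observer of order only $m$, or $m+1$ if $m$ is odd. However, it is the time average of the observer output which converges. The output itself oscillates, and at order $m$ it is a worse mean square estimate than zero. The paper \cite{PET17} meets the same difficulty for an oscillatory plant and passes the output through a moving average. The papers \cite{VP16,VP18} introduce a discounted mean square criterion, for which they obtain necessary conditions for optimality and a lower bound in terms of the coupling strength. These results leave open how many oscillators, and how many quanta, an observer needs if its own output is to be accurate.

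In this paper we answer this question for the plants and the couplings of \cite{PH16}. Thus the observer is linear and time invariant, is coupled only to the estimated variables, and has unit static gain. Its Hamiltonian, coupling matrix, output matrix and initial state are otherwise free. Let $\Jc$ be the relative mean square error over a given finite horizon, $n$ the order, and $N$ the number of quanta in the sense of Definition \ref{D2}. We prove that
\begin{equation}\label{law}
\Jc\geq\frac{m}{\Cc(n,N)},\quad \Cc(n,N)=n\log\Big(1+\frac{4N}{n}\Big).
\end{equation}
The denominator is twice the Shannon capacity of $n$ real Gaussian channels with vacuum noise and $N$ signal quanta. We also prove that for $n\geq2m$, the ratio of the optimal error to this bound tends to one as the bound tends to zero, uniformly in $m$, $n$ and $N$.

When $N/n$ is unbounded, our asymptotically optimal observers have an indefinite Hamiltonian. For the positive definite Hamiltonians required in \cite{PH16}, we show that the optimal error is, up to absolute constant factors,
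\begin{equation}\label{law2}
\frac mN+\frac{m}{m+\min\{k^2,\Cc(k,N)\}},\quad k=n-m,
\end{equation}
for every $m$, $n$ and $N$. Hence the benefit of extra quanta saturates. More surprisingly, one set of extra oscillators can serve all of the variables at once. If $N$ is unrestricted, a small error $\varepsilon$ requires an excess order $k$ of the size $\sqrt{m/\varepsilon}$. At any fixed accuracy, the reduced order of \cite{PH16} is therefore sufficient to within a factor $1+o(1)$ as $m\to\infty$, with no averaging of the output.

The case $m=1$, $N=\infty$ of (\ref{law2}) is known in approximation theory. A sum $f$ of $n$ imaginary exponentials satisfies $|f(0)|\leq 2n\|f\|_{L^2[0,1]}$ \cite{KOS08}, and the order of this bound is correct; see \cite{ERD17}, which also gives Denisov's constant $\pi/2$. Applying this result to each variable gives an error of the size $m^2/n^2$, which exceeds the optimum for $n\geq2m$ by a factor of order $m$. The paper \cite{SDD11} approximates dissipative systems and measurement devices by lossless systems over a finite horizon, with error bounds in terms of order and energy. Our lower bounds start from a determinant identity which is familiar as the information rate of the Kalman--Bucy filter \cite{DUN70,MN05}. Other borrowed ideas are indicated where they are used. We do not determine sharp constants in (\ref{law2}), and the constants given by our proofs are large.

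\section{Quantum Systems}
We use the conventions of \cite{JNP08,PH16}. A closed linear quantum system of even order $n$ is described by a vector $x$ of self-adjoint operators such that $[x_j,x_l]=2i\Theta_{jl}$, where
\[
\Theta=\diag(J,\ldots,J),\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, gives the dynamics $\dot x=Ax$, where $A=2\Theta R$. In particular, $\tr A=0$. If $R>0$, then $A$ is similar to the skew-symmetric matrix $2R^{1/2}\Theta R^{1/2}$ and has an imaginary spectrum. The operator $(x^Tx-n)/4$ counts the quanta in the system.

Let $\langle\cdot\rangle$ denote expectation in a state with finite second moments, and let $\Sigma={\rm Re}\langle xx^T\rangle$. The vacuum state has $\Sigma=I$. In every state $\Sigma\pm i\Theta\geq0$. As $\Theta$ is nonsingular, this gives $\Sigma>0$ and $\|\Sigma^{-1/2}\Theta\Sigma^{-1/2}\|\leq1$. Consequently,
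\begin{equation}\label{uncertainty}
\det\Sigma\geq1,\quad \Theta^T\Sigma^{-1}\Theta\leq\Sigma.
\end{equation}

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and logarithms are natural. The letter $K$ denotes an absolute positive constant which may change from one occurrence to the next, and $u\asymp v$ means $v/K\leq u\leq Kv$.

\section{Direct Coupling Coherent Quantum Observers}
The plant is $\dot x_p=A_px_p$, with $A_p=2\Theta_pR_p$. The variables to be estimated are $z_p=C_px_p$, where $C_p$ has full row rank $m$ and
\begin{equation}\label{plant}
C_pA_p=0,\quad C_p\Theta_pC_p^T=0.
\end{equation}
These conditions hold for all of the plants in \cite{PET14,PH16}.

\begin{definition}\label{D1}
An {\em observer} of even order $n$ consists of a Hamiltonian $\frac12x_o^TR_ox_o$ with $R_o$ symmetric and nonsingular, a coupling Hamiltonian $z_p^T\beta^Tx_o$, an output $z_o=Cx_o$, and an initial state with finite second moments. The real matrices $R_o$, $\beta$, $C$ are required to satisfy the unit static gain condition $-CR_o^{-1}\beta=I$. The observer is {\em positive} if $R_o>0$.
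\end{definition}

Positive observers are those satisfying the design equations of \cite{PH16}, with the order left free. It is shown there that the time average of $z_p-z_o$ tends to zero for such observers. The indefinite observers which we construct also have this property, but our lower bounds do not use it.

Write $A=2\Theta_oR_o$ and $B=-R_o^{-1}\beta$. Then $CB=I$, and so $k=n-m\geq0$. In the coupled system, (\ref{plant}) gives $\dot z_p=2C_p\Theta_pC_p^T\beta^Tx_o=0$. Hence $\tilde x_o=x_o-Bz_p$ satisfies
\begin{equation}\label{error}
\dot{\tilde x}_o=A\tilde x_o,\quad z_o-z_p=C\tilde x_o.
\end{equation}

We assume that the plant and the observer start in a product state, and that $z_p$ is normalized so that $\langle z_p\rangle=0$ and $\langle z_pz_p^T\rangle=I$. Let $\Sigma={\rm Re}\langle x_o(0)x_o(0)^T\rangle$. The vector $\tilde x_o$ has the same commutation relations as $x_o$. The mean number of quanta in the motion about the steady state $Bz_p$ is $(\langle\tilde x_o^T\tilde x_o\rangle-n)/4=\nu_s(t)+\nu_f(t)$, where
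\[
4\nu_s(t)=\|e^{At}B\|_F^2,\quad 4\nu_f(t)=\tr(e^{At}\Sigma e^{A^Tt})-n.
\]
These are the contributions of the signal and of the observer fluctuations. By (\ref{uncertainty}) and $\det e^{At}=1$, we have $\nu_f\geq0$.

\begin{definition}\label{D2}
Fix a horizon $T>0$. The {\em error} of an observer is
\[
\Jc=\frac1{mT}\int_0^T\langle(z_o-z_p)^T(z_o-z_p)\rangle dt.
\]
The observer {\em uses at most $N$ quanta} if
\[
\max_{[0,T]}\nu_s+\max_{[0,T]}\nu_f\leq N.
\]
The infimum of $\Jc$ over the observers of order $n$ using at most $N$ quanta is denoted by $\Jc^*(m,n,N)$. The infimum over the positive ones is denoted by $\Jc_+^*(m,n,N)$.
\end{definition}

The sum of the two maxima lies between the peak of $\nu_s+\nu_f$ and twice this peak. For a positive observer written in normal modes, $e^{At}$ is orthogonal and the sum is just the conserved mean number of quanta.

We place no bound on the observer frequencies. Scaling $R_o$ and $\beta$ by a common factor then shows that the two infima do not depend on $T$, and we take $T=1$ unless stated otherwise. They are also nonincreasing in $n$, since uncoupled oscillators in the vacuum state can be adjoined. With the notation
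\[
E(t)=Ce^{At}B,\quad W(t)=\int_0^te^{A^Ts}C^TCe^{As}ds,
\]
equation (\ref{error}) gives
\begin{equation}\label{cost}
m\Jc=\int_0^1\|E(t)\|_F^2dt+\tr(W(1)\Sigma),
\end{equation}
and the integral equals $\tr(B^TW(1)B)$. If $n=m$, then $\det E(t)=1$, so that $\|E(t)\|_F^2\geq m$ and $\Jc>1$.

\begin{remark}
Time varying plant variables can be included. Suppose that (\ref{plant}) is weakened to $C_pA_p^j\Theta_pC_p^T=0$ for all $j\geq0$, as for the systems of \cite{TC12,PET17}. Given $R_o$, $B$, $C$ with $CB=I$, use the coupling $x_p^TR_cx_o$ defined by
\[
2\Theta_oR_c^T=BC_pA_p-ABC_p.
\]
Since $\Theta_pA_p^T=-A_p\Theta_p$, we have $C_pA_p^j\Theta_pR_c=0$ for all $j$. Hence $z_p(t)$ is undisturbed and (\ref{error}) remains true. With $z_p$ normalized at $t=0$, all of our results hold for this family of couplings.
\end{remark}

\section{Analysis of the Estimation Error}
In this section we derive three lower bounds on $\Jc$. Each compares the growth rate of a Gramian determinant, which must be large if the error is small, with the total growth which is available.

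Let the $k$ columns of $Z$ be an orthonormal basis of $\ker C$, and let $Y>0$. The first $m$ rows of $[B~Z]^{-1}$ form the matrix $C$. Therefore $CY^{-1}C^T$ is the leading block of the inverse of $[B~Z]^TY[B~Z]$. Taking a Schur complement, we obtain
\begin{gather}
(\det[B~Z])^2\det Y=\frac{\det(Z^TYZ)}{\det(CY^{-1}C^T)},\label{split}\\
(CY^{-1}C^T)^{-1}\leq B^TYB,\label{schur}
\end{gather}
where an empty determinant equals one. Now let
\begin{equation}\label{Y}
Y(t)=W(t)+e^{A^Tt}Y_0e^{At},\quad Y_0\geq0.
\end{equation}
Then $\dot Y=A^TY+YA+C^TC$. Using $\tr A=0$ and (\ref{schur}), we find that whenever $Y(t)>0$,
\begin{equation}\label{rate}
\frac{d}{dt}\log\det Y=\tr(CY^{-1}C^T)\geq\frac{m^2}{\tr(B^TYB)}.
\end{equation}

\subsection{The Capacity Bound}
Consider any observer using at most $N$ quanta. Let $s_0=4\max_{[0,1]}\nu_s$ and $\delta=\tr(W(1)\Sigma)/s_0>0$, and take $Y_0=\delta I$. By (\ref{cost}), for $t\in[0,1]$,
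\[
\tr(B^TY(t)B)\leq\tr(B^TW(1)B)+\delta s_0=m\Jc.
\]
Integrating (\ref{rate}) gives $m/\Jc\leq\log\det(Y(1)/\delta)$. On the other hand,
\[
\tr(\Sigma Y(1))/\delta=s_0+n+4\nu_f(1)\leq n+4N.
\]
By (\ref{uncertainty}) and the arithmetic-geometric mean inequality,
\[
\det(Y(1)/\delta)\leq\det(\Sigma Y(1)/\delta)\leq(1+4N/n)^n.
\]
This establishes (\ref{law}).

\subsection{A Bound in Terms of the Excess Order}
We next show that, at the cost of constant factors, $n$ may be replaced by $k$ when the error is small. Suppose that $k\geq1$ and $\Jc\leq1/4$. By (\ref{cost}), there is a $\tau\in[1/2,1]$ such that
\begin{equation}\label{goodtime}
\|E(\tau)\|_F^2+\tr(Ce^{A\tau}\Sigma e^{A^T\tau}C^T)\leq2m\Jc.
\end{equation}
This time we take $\delta=m\Jc/(4N)$ and $Y_0=\delta I+C^TC$. Then
\[
\tr(B^TY(t)B)\leq2m\Jc+\|E(t)\|_F^2,\quad t\in[0,1].
\]
The right side has an integral of at most $3m\Jc$, and its value at $\tau$ is at most $4m\Jc\leq m$. The first fact, (\ref{rate}) and the Cauchy--Schwarz inequality give
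\[
\log\frac{\det Y(\tau)}{\det Y_0}\geq\frac{m^2\tau^2}{3m\Jc}\geq\frac{m}{12\Jc}.
\]
The second fact and (\ref{schur}) give $\det(CY(\tau)^{-1}C^T)\geq1$. Also, $CY_0^{-1}C^T\leq I$ and $Z^TY_0Z=\delta I$. Hence, by (\ref{split}),
\begin{equation}\label{hidden}
\frac m{12\Jc}\leq\log\det(Z^TY(\tau)Z/\delta).
\end{equation}

For an $n\times n$ matrix $M>0$, let $\pi_k(M)$ be the product of its $k$ largest eigenvalues. If $\det M\geq1$ and $\tr M\leq n+a$, then
\begin{equation}\label{topk}
\pi_k(M)\leq(2+2a/k)^k.
\end{equation}
Indeed, the sum of $\lambda-1-\log\lambda$ over the eigenvalues is at most $a$. Each term is at least $\max\{0,\lambda/2-1\}$, so the $k$ largest eigenvalues have a sum of at most $2k+2a$.

Take $M=\Sigma^{1/2}Y(\tau)\Sigma^{1/2}/\delta$. Since $Y(\tau)\geq\delta e^{A^T\tau}e^{A\tau}$, we have $\det M\geq1$. By (\ref{cost}) and (\ref{goodtime}),
\[
\tr M\leq3m\Jc/\delta+n+4N=n+16N.
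\]
Also $\tr\Sigma\leq n+4N$, and $\pi_k(\Sigma^{-1})\leq\pi_k(\Sigma)$ by (\ref{uncertainty}). Applying (\ref{topk}) to $M$ and to $\Sigma$, we obtain
\begin{align*}
\det(Z^TY(\tau)Z/\delta)&\leq\pi_k(M)\det(Z^T\Sigma^{-1}Z)\\
&\leq\pi_k(M)\pi_k(\Sigma)\leq(2+32N/k)^{2k}.
\end{align*}
Together with (\ref{hidden}), this gives the bound (\ref{lb2}) below.

\subsection{Saturation for Positive Observers}
The third bound does not involve $N$. We first need the following estimate. If a square matrix $S$ has spectral radius at most one and singular values $\sigma_l(S)$, then for all $j\geq1$,
\begin{equation}\label{power}
\|S^j\|\leq\tfrac43\,4^jD^3,\quad D=\prod_l\max\{1,\sigma_l(S)\}.
\end{equation}
We prove this by the classical method of perturbation determinants; e.g., see \cite{GK69}. The singular value decomposition gives $S=S_0+S_1$, with $\|S_0\|\leq1$ and $1+\sigma_l(S_1)=\max\{1,\sigma_l(S)\}$. For $|z|\leq1/2$, let
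\[
V(z)=(I-zS_0)^{-1}(I-zS)=I-z(I-zS_0)^{-1}S_1.
\]
This matrix is invertible, and $\sigma_l(V)\leq1+\sigma_l(S_1)$. It follows that $|\det V|\leq D$ and $\|V^{-1}\|\leq D/|\det V|$. The function $\log(D/|\det V|)$ is harmonic and nonnegative, and equals $\log D$ at the origin. By Harnack's inequality it is at most $3\log D$ on $|z|=1/4$. Thus $\|(I-zS)^{-1}\|\leq\frac43D^3$ on this circle, and Cauchy's estimate gives (\ref{power}).

Now consider a positive observer, and let
\[
\Jc_0=\frac1m\int_0^1\|E(t)\|_F^2dt\leq\Jc.
\]
We will show that $\Jc_0\geq m/(304k^2+12m)$, and so we may assume $\Jc_0\leq1$. The argument uses only that $CB=I$ and that $A$ is real with an imaginary spectrum, which implies $\tr A=0$. Passing to the quotient by the unobservable subspace preserves these properties and $E(t)$, and does not increase $k$. Hence we may assume $W(t)>0$ for $t>0$. Define
\[
\rho(t)=\tr(CW(t)^{-1}C^T),\quad \xi(t)=t\rho(t).
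\]
The function $\rho$ is nonincreasing, and by (\ref{rate}) it is the derivative of $\log\det W$. Since $\det W$ is entire, $\xi(t)$ has a finite limit as $t\to0$.

Fix $t\in(0,1/2]$, and use the inner product defined by $W(t)$. Let $j=\lceil\sqrt{\xi(t)}\rceil$ and $S=e^{At/j}$. Both $W(t)$ and $S^TW(t)S$ are bounded above by $W(t+t/j)$. Comparing eigenvalues, we see that the number $D$ for this inner product satisfies
\[
D^2\leq\frac{\det W(t+t/j)}{\det W(t)}\leq e^{\xi(t)/j}.
\]
By (\ref{power}), the corresponding norm of $e^{At}=S^j$ is at most $6e^{3\sqrt{\xi(t)}}$. Therefore,
\[
W(2t)=W(t)+e^{A^Tt}W(t)e^{At}\leq e^{4+6\sqrt{\xi(t)}}W(t).
\]
We use this inequality only on the $k$ columns of $Z$. For the other factor in (\ref{split}), we have $\det(CW(2t)^{-1}C^T)\geq1$ by (\ref{schur}) and $\Jc_0\leq1$, while $\det(CW(t)^{-1}C^T)\leq(\rho(t)/m)^m$. Thus,
\begin{align*}
\frac{\xi(2t)}2&\leq\log\frac{\det W(2t)}{\det W(t)}\\
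&\leq k\big(4+6\sqrt{\xi(t)}\big)+m\log\frac{\xi(t)}{mt}.
\end{align*}
Since $12k\sqrt\xi\leq\xi/4+144k^2$ and $2m\log(\xi/m)\leq\xi/4+3m$, it follows that
\[
\xi(2t)\leq\tfrac12\xi(t)+152k^2+3m+2m\log(1/t).
\]
Iterating over $t=1/2,1/4,\ldots$ gives
\begin{align*}
\xi(1)&\leq\sum_{l\geq1}2^{1-l}(152k^2+3m+2ml\log2)\\
&\leq304k^2+12m.
\end{align*}
Finally, $\xi(1)\geq m/\Jc_0$ by (\ref{rate}). We collect the results of this section.

\begin{theorem}\label{T1}
Consider a plant satisfying (\ref{plant}) and an observer of order $n=m+k$ which uses at most $N$ quanta. Then
\begin{equation}\label{lb1}
\Jc\geq\frac{m}{n\log(1+4N/n)}\geq\frac m{4N}.
\end{equation}
If $k\geq1$, then also
\begin{equation}\label{lb2}
\Jc\geq\min\Big\{\frac14,\frac{m}{24k\log(2+32N/k)}\Big\}.
\end{equation}
If the observer is positive, then for any value of $N$,
\begin{equation}\label{lb3}
\Jc\geq\frac{m}{304k^2+12m}.
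\end{equation}
\end{theorem}

\section{Constructing Observers which Approach the Capacity Bound}\label{sec:capacity}
We now show that the constant in (\ref{law}) is exact. Let $P=4N/n$. Consider any sequence of triples $(m,n,N)$ along which $\Cc(n,N)/m\to\infty$ and $P\to P_0\in[0,\infty]$. If $P_0=\infty$, we also assume $n\geq2m$. We will construct observers for which the upper limit of $\Jc\Cc(n,N)/m$ is as close to one as we wish.

The following realization will be used repeatedly. Suppose that $A=\diag(\omega_jJ)$ with all $\omega_j>0$, and that $B$ and $C$ are real with $CB=I$. Multiply $B$ and divide $C$ by the same number so that $\|B\|_F^2=4N$. Then $R_o=\frac12\diag(\omega_jI_2)$, $\beta=-R_oB$ and the vacuum state define a positive observer using $N$ quanta. By (\ref{cost}), its error is
\begin{equation}\label{realize}
\Jc=\frac1m\int_0^1\|E(t)\|_F^2dt+\frac{\|B\|_F^2\|C\|_F^2}{4mN}.
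\end{equation}

\subsection{A Bounded Number of Quanta per Mode}
Suppose that $P_0<\infty$. Then $n/m\to\infty$. We give each variable its own observer, of order $r=2\lfloor n/(2m)\rfloor$ and with $N/m$ quanta.

Let $b$ be smooth with compact support in $(-1,1)$, and such that $b(-\omega)=\overline{b(\omega)}$ and $\int b\neq0$. Then $f(t)=\int b(\omega)e^{i\omega t}d\omega$ is a real Schwartz function. Put $\omega_j=(2j-1-r)/r$ for $j=1,\ldots,r$. By the Poisson summation formula,
\[
f_r(t):=\frac2r\sum_{j=1}^rb(\omega_j)e^{i\omega_jt}=\sum_{l\in\mathbb{Z}}(-1)^lf(t+\pi rl).
\]
We use the horizon $T=\pi r-\sqrt r$. On $[0,T]$, the difference $f_r-f$ tends to zero uniformly, faster than any power of $1/r$.

Take $A=\diag(i\omega_j)$, $C=[1\cdots1]$ and $B_j=2b(\omega_j)/(rf_r(0))$, so that $E=f_r/f_r(0)$. The frequencies are nonzero and occur in pairs $\pm\omega_j$ with conjugate coefficients. A unitary change of basis therefore gives the real form required for (\ref{realize}). After rescaling time, we obtain
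\[
\Jc=\frac{a_1+o(1)}{r}+\frac{m(a_2+o(1))}{nP},
\]
where
\[
a_1=\frac{1}{\pi f(0)^2}\int_0^\infty f^2dt,\quad a_2=\frac{2\|b\|_{L^2}^2}{f(0)^2}.
\]
Hence $\Jc\Cc(n,N)/m$ tends to $(a_1+a_2/P_0)\log(1+P_0)$ if $P_0>0$, and to $a_2$ if $P_0=0$. Both $a_1$ and $a_2$ are continuous in $b\in L^2(-1,1)$ where $\int b\neq0$. So it is enough to find a conjugate symmetric $b\in L^2(-1,1)$ for which the limit equals one. For $P_0=0$, we take $b=1$.

For $P_0>0$, we use the Wiener--Hopf factor of a flat band limited spectrum in white noise, which is familiar from Wiener filtering. Let $\gamma=\log(1+P_0)$ and
\[
X(z)=\exp\Big(\frac{i\gamma}{2\pi}\log\frac{z+1}{z-1}\Big),
\]
with the principal logarithm. This function is bounded and analytic off $[-1,1]$, and $X(z)=1+i\gamma/(\pi z)+O(z^{-2})$ at infinity. Let $X_+$ and $X_-$ be its boundary values on $\rbb$ from above and below. Outside $[-1,1]$ they agree and have modulus one. On $(-1,1)$,
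\[
X_+=(1+P_0)X_-,\quad |X_-|^2=1/(1+P_0).
\]
We choose $b=X_+-X_-$. This function is conjugate symmetric and $\|b\|_{L^2}^2=2P_0^2/(1+P_0)$.

Integration around large semicircles shows that the principal values of $\int(X_\pm-1)d\omega$ are $\pm\gamma$. Thus $f(0)=2\gamma$. Since $|X_--1|^2=|X_-|^2-1-2{\rm Re}(X_--1)$, we also get
\[
\|X_--1\|_{L^2}^2=2\gamma-\frac{2P_0}{1+P_0}.
\]
The functions $X_\pm-1$ belong to the Hardy spaces $H^2$ of the two half planes. So only $X_--1$ contributes to $f$ for $t>0$, and its transform vanishes for $t<0$. Plancherel's theorem gives $\int_0^\infty f^2dt=2\pi\|X_--1\|_{L^2}^2$. Therefore,
\[
a_1+\frac{a_2}{P_0}=\frac1{\gamma^2}\Big(\gamma-\frac{P_0}{1+P_0}\Big)+\frac{P_0}{\gamma^2(1+P_0)}=\frac1\gamma,
\]
as required.

\subsection{A Large Number of Quanta per Mode}\label{sec:squeeze}
Suppose that $P_0=\infty$ and $r=n/2\geq m$. Arrange the observer variables as positions $q$ followed by momenta $p$. Fix $\eta\in(0,1/2]$ and define $\lambda$ by $e^{2\lambda}=\eta P^2/2$. Then $\lambda>0$ for large $P$. Let $F=\Omega-\lambda I$, where $\Omega$ is a real skew-symmetric $r\times r$ matrix. The Hamiltonian $\frac14(p^TFq+q^TF^Tp)$ gives
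\[
A=\diag(\Omega-\lambda I,\Omega+\lambda I).
\]

By the Schur--Horn theorem \cite{HJ13}, there is a real orthogonal projection of size $r$ and rank $m$ with constant diagonal $m/r$. Write it as $UU^T$ with $U^TU=I$. With $b_0^2=rP/m$, we take
\[
B=b_0\begin{bmatrix}U\\0\end{bmatrix},\quad C=b_0^{-1}\begin{bmatrix}U^T&0\end{bmatrix},
\]
and the squeezed vacuum state with $\Sigma=\diag(\eta PI,(\eta P)^{-1}I)$. For this observer, $z_o-z_p$ decays exponentially. On $[0,1]$ we have $4\nu_s\leq rP=2N$ and $4\nu_f\leq r(\eta P+P/2)\leq2N$. Hence it uses at most $N$ quanta.

Choose $\Omega$ block diagonal, with blocks proportional to $J$ and one zero entry if $r$ is odd, so that its eigenvalues $i\omega_j$ are distinct. For each unit eigenvector $v_j$, the vector $u_j=U^Tv_j$ has $\|u_j\|^2=m/r$. Moreover,
\[
\|E(t)\|_F^2=e^{-2\lambda t}\sum_{j,l}|u_j^*u_l|^2e^{i(\omega_j-\omega_l)t}.
\]
The terms with $j=l$ contribute at most $m^2/(2\lambda r)$ to (\ref{cost}). If $\Omega$ is multiplied by a large enough number, the other terms contribute at most $\eta m^2/(2\lambda r)$. Also $\tr(W(1)\Sigma)\leq\eta m^2/(2\lambda r)$. Hence,
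\[
\Jc\leq(1+2\eta)\frac{m}{n\lambda}.
\]
Since $\lambda/\log(1+P)\to1$ and $\eta$ is arbitrary, the construction is complete.

Every sequence of values of $P$ has a subsequence which converges in $[0,\infty]$. The two constructions and (\ref{lb1}) therefore give the following uniform statement.

\begin{theorem}\label{T2}
For every $\eta>0$ there is an $M$, depending only on $\eta$, such that
\[
\frac m{\Cc(n,N)}\leq\Jc^*(m,n,N)\leq(1+\eta)\frac m{\Cc(n,N)}
\]
whenever $n\geq2m$ is even and $\Cc(n,N)\geq Mm$. The same is true of $\Jc_+^*$ on each range $4N/n\leq\bar P<\infty$, with $M$ depending on $\eta$ and $\bar P$.
\end{theorem}

\section{Constructing a Reduced Order Positive Observer}
We now construct positive observers which match Theorem \ref{T1} up to a constant factor for all parameter values. For this, the variables must share oscillators.

It is convenient to work first with complex matrices. A {\em block} of size $g$ is a triple $(A,B,C)$ together with a horizon $T$, where $A$ is diagonal with imaginary entries and $CB=I_g$. Its {\em order} is the dimension of $A$. Its {\em transient error} and its {\em conditioning} are
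\[
\frac1{gT}\int_0^T\|Ce^{At}B\|_F^2dt\quad\mbox{and}\quad\kappa=\|B\|\|C\|.
\]
By rescaling, we can arrange that $T=1$ and $\|B\|=\|C\|$. For a direct sum of such blocks, neither quantity exceeds its maximum over the summands. We use two types of block.

\subsection{Blocks with a Small Excess Order}\label{sec:blockA}
Let $g\geq c\geq1$ be integers and $r=\lceil\sqrt{gc}\rceil$, so that $c\leq r\leq g\leq r^2$. We construct a block of size $g$ and order $g+r$, with transient error at most $K/c$ and $\kappa\leq e^{Kr}$. The construction uses a Loewner matrix, as in rational interpolation \cite{AA86}.

For $a=1,\ldots,g$, put $s_a=iar/g$ and $\mu_a=s_a-c$. Define $H=\Pi H_0$, where
\[
\Pi(s)=\prod_{a=1}^g\frac{s-\mu_a}{s-s_a},\quad H_0(s)=\frac{r!}{\prod_{j=1}^r(s+ij)}.
\]
Then $H(s)=\sum_\zeta h_\zeta/(s-\zeta)$, where $\zeta$ runs over $g+r$ distinct imaginary poles. Let $A=\diag(\zeta)$ and
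\[
C_{a\zeta}=\frac{-1}{H'(\mu_a)(\mu_a-\zeta)},\quad B_{\zeta b}=\frac{h_\zeta}{\mu_b-\zeta}.
\]
Since $H(\mu_a)=0$ for every $a$, partial fractions give $CB=I$. They also show that the Laplace transform of $E_{ab}(t)$ is
\begin{equation}\label{loewner}
\frac{\delta_{ab}}{s-\mu_a}-\frac{H(s)}{H'(\mu_a)(s-\mu_a)(s-\mu_b)}.
\end{equation}
The first term decays at the rate $c$. We will show that the second is negligible on a horizon of fixed length.

The points $s_a$ have spacing $r/g$, and $cg/r\leq r$. Let
\[
Q=\prod_{j\geq1}(1+r^2/j^2)=\frac{\sinh\pi r}{\pi r}\leq e^{\pi r}.
\]
Estimating $\Pi$ factor by factor gives
\[
|{\rm Res}_{s_a}\Pi|\leq cQ,\quad|\Pi'(\mu_a)|\geq\frac1{cQ},\quad|\Pi(-ij)|\leq Q.
\]
The residues of $H_0$ have modulus at most $r2^r$, and $|H_0(s_a)|\leq1$. As $|\mu_a+ij|\leq3r$, we also have $|H_0(\mu_a)|\geq(3e)^{-r}$. Hence all of the numbers $|h_\zeta|$ and $1/|H'(\mu_a)|$ are at most $e^{Kr}$. Since $|\mu_a-\zeta|\geq1$ and $g\leq r^2$, it follows that $\kappa\leq e^{Kr}$.

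The impulse response of $H_0$ is $r!$ times a convolution of $r$ functions of modulus one, and so is bounded by $rt^{r-1}$. Expanding $\Pi$ in partial fractions, we find that the impulse response of $H$ has $L^1[0,T]$ norm at most $(1+gcQ)T^r$ for $T\leq1$. As $|e^{\mu_at}|\leq1$, the inverse transform of the second term in (\ref{loewner}) is bounded on $[0,T]$ by $(K_1T)^r$, for an absolute constant $K_1\geq1$. Choose $T=1/(8K_1)$. Then
\[
\|E(t)\|_F^2\leq2ge^{-2ct}+2g^2\,64^{-r},\quad t\in[0,T].
\]
Because $gc\leq r^2\leq64^r$, the transient error is at most $(8K_1+2)/c$.

\subsection{Blocks with a Large Excess Order}\label{sec:blockB}
Let $g\geq1$, $\ell\geq1$ and $d\geq2\ell$ be integers. We construct a block of size $g$ and order at most $Kgd$, with transient error at most $K/(gd\ell)$ and $\kappa\leq e^{Kg\ell}$. The block is a delay line with exponential weights. Such weights are known to produce transient decay in lattices with open boundaries; e.g., see \cite{HN96,FCV21}.

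We begin with the Fej\'er polynomial
\[
F_d(y)=\prod_{j=1}^{d-1}(1-y/y_j),\quad y_j=\sin^2(\pi j/d),
\]
for which $F_d(\sin^2\psi)=\sin^2(d\psi)/(d\sin\psi)^2$. This identity, with $\psi$ real and imaginary, gives
\begin{align}
0\leq F_d(y)&\leq\min\{1,1/(d^2y)\},&&y\in[0,1],\label{fejer1}\\
|F_d(y)|\leq F_d(-|y|)&\leq(1+2\sqrt{|y|})^{2d},&&y\in\rbb.\label{fejer2}
\end{align}
It also gives $\theta:=\sum_j1/y_j=(d^2-1)/3\in[d^2/4,d^2/3]$. Now define
\begin{gather*}
\alpha=\frac\ell{4d},\quad t_0=\frac1{4d\ell},\quad\tau=\frac{t_0}g,\quad G=1024g,\\
y(t)=\sin^2(t+\alpha)-\sin^2\alpha=\sin t\sin(t+2\alpha),\\
\phi(t)=F_d(y(t)),\quad w=\phi^GF_G\big((1-\phi)^2\big),
\end{gather*}
and $\lambda=G\theta\sin2\alpha$. We have $t_0\leq\alpha\leq1/8$ and $d^2\alpha t_0=1/16$. It follows that $\lambda\tau\geq16$ and $\lambda t_0\leq G/24$. Also $w(0)=1$. By convexity, $y(t)\geq t\sin2\alpha$ for $|t|\leq1/2$.

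Suppose first that $|t|\leq t_0$. Then $\alpha|t|/2\leq|y|\leq3\alpha|t|$, so that $\theta|y|\leq1/16$. The product formula gives $1-\theta y\leq\phi\leq e^{-\theta y}$. Hence $15/16\leq\phi\leq2$, and
\[
\phi(t)^G\leq e^{-\lambda t},\quad|1-\phi(t)|\geq\frac{\theta|y|}2\geq\frac{|t|}{256t_0}.
\]
Applying (\ref{fejer1}) to $F_G$, we obtain
\begin{equation}\label{near}
0\leq e^{\lambda t}w(t)\leq\min\{1,\tau^2/(16t^2)\},\quad|t|\leq t_0.
\end{equation}

Suppose next that $t_0\leq t\leq1/2$. Here $y(t)$ is increasing. The polynomial $F_d$ decreases on $[0,y_1]$, and is at most $1/(d^2y_1)\leq1/4$ on $[y_1,1]$. Therefore $0\leq\phi(t)\leq\phi(t_0)\leq1-1/256$. Also, (\ref{fejer1}) gives $\phi(t)\leq16t_0/t$. Since $e^{\lambda t_0}\leq\phi(t_0)^{-G}$,
\[
0\leq e^{\lambda t_0}w(t)\leq\frac{\phi(t)}{\phi(t_0)}\,\frac1{16g^2}\leq\min\{1,2\tau/t\}.
\]
Together with (\ref{near}), this shows that
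\begin{equation}\label{weighted}
\int_{-t_0}^{1/2}e^{2\lambda\min\{t,t_0\}}w(t)^2dt\leq8\tau.
\end{equation}

The function $w$ is a trigonometric polynomial of the form $\sum_{|j|\leq3Gd}w_je^{2ijt}$. Let $A=\diag(2ij)$, which has dimension $6Gd+1$. For $a,b=1,\ldots,g$, let
\[
C_{aj}=e^{(\lambda+2ij)a\tau},\quad(B_0)_{jb}=w_je^{-(\lambda+2ij)b\tau}.
\]
Then $E_0(t)=Ce^{At}B_0$ is the Toeplitz matrix with entries
\[
e^{\lambda(a-b)\tau}w(t+(a-b)\tau).
\]
By (\ref{near}), $\|E_0(0)-I\|\leq\sum_{j\neq0}1/(16j^2)<1/2$. We can therefore set $B=B_0E_0(0)^{-1}$, which gives $CB=I$ and $\|E(t)\|_F\leq2\|E_0(t)\|_F$. Summing a geometric series and using (\ref{weighted}),
\[
\int_0^{1/4}\|E_0\|_F^2dt\leq g\sum_{|j|<g}e^{2\lambda j\tau}\int_{j\tau}^{1/2}w^2dt\leq16g\tau.
\]
With $T=1/4$, the transient error is at most $256\tau=64/(gd\ell)$.

It remains to bound $\kappa$. For all $t$ we have $-\alpha^2\leq y(t)\leq1$. So (\ref{fejer1}) and (\ref{fejer2}) give $0\leq\phi\leq e^\ell$, and then $|w|\leq e^{Kg\ell}\phi$. If $2\alpha\leq|t+\alpha|\leq\pi/2$, then $y\geq(t+\alpha)^2/7$ and $\phi\leq7/(d^2(t+\alpha)^2)$. The integral of $\phi^2$ over a period is thus at most
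\[
4\alpha e^{2\ell}+K/(d^4\alpha^3)\leq e^{K\ell}/d.
\]
Parseval's identity now gives $\|B_0\|_F^2\leq g\sum_j|w_j|^2\leq e^{Kg\ell}/d$. Finally, $\|C\|_F^2\leq g(6Gd+1)e^{G/12}$, and hence $\kappa\leq e^{Kg\ell}$.

\subsection{Assembling the Observer}
Let $m$, $c$ and $L$ be positive integers. We claim that there is a block of size $m$ with transient error at most $K/c$, with $\kappa\leq e^{KL}$, and with order at most
\begin{equation}\label{order}
m+K(\sqrt{mc}+mc/L).
\end{equation}
To obtain it, we choose $g\leq m$, divide the variables into $\lfloor m/g\rfloor$ groups with sizes in $[g,2g)$, and take a direct sum.

If $c\leq\min\{m,L\}$, let $g=\min\{m,\lfloor L^2/c\rfloor\}\geq c$ and use Section \ref{sec:blockA} for each group. Then $\log\kappa\leq K\sqrt{gc}\leq KL$. The total order is at most $m+Km\sqrt{c/g}$, which gives (\ref{order}).

If $c>\min\{m,L\}$, let $g=\min\{m,L\}$ and use Section \ref{sec:blockB} with
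\[
\ell=\lfloor\min\{L/g,\sqrt{c/g}\}\rfloor\geq1,\quad d=2\lceil c/(g\ell)\rceil\geq2\ell.
\]
The transient error is at most $K/c$, and $\log\kappa\leq Kg\ell\leq KL$. The total order is at most $Kmc/(g\ell)$. Whether $g=m$ or $g=L$, we have $g\ell\geq\frac12\min\{L,\sqrt{mc}\}$, and this again gives (\ref{order}).

To return to real matrices, apply the claim with $\lceil m/2\rceil$ in place of $m$. Add $i\omega_0I$ to $A$, with $\omega_0$ large enough to make all frequencies positive. This does not change $\|E(t)\|_F$. Then replace every complex entry $u+iv$ by $uI_2+vJ$. If $m$ is odd, delete the last row of $C$ and the last column of $B$. These steps double the order, at most double the transient error, and do not increase $\kappa$. Since $\|B\|_F\|C\|_F\leq m\kappa$, the realization (\ref{realize}) gives a positive observer using $N$ quanta whose order $n'$ and error satisfy
\begin{equation}\label{design}
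\begin{split}
n'&\leq m+K_0(\sqrt{mc}+mc/L),\\
\Jc&\leq\frac{K_0}c+\frac{me^{2K_0L}}{4N}.
\end{split}
\end{equation}
Here $K_0\geq1$ is an absolute constant.

Now let an even order $n=m+k$ be given. Put $\Lambda=\min\{k^2,\Cc(k,N)\}$, with $\Lambda=0$ if $k=0$. If $\Lambda<8K_0^2m$, we use an observer of the type in \cite{PH16}, with $A=\Theta_o$ and $C=B^T=[I~0]$ before scaling. By (\ref{realize}),
\[
\Jc\leq1+\frac m{4N}\leq\frac{Km}{m+\Lambda}+\frac m{4N}.
\]
If $\Lambda\geq8K_0^2m$, let $\gamma=\log(1+4N/k)$ and choose
\[
c=\Big\lfloor\frac\Lambda{8K_0^2m}\Big\rfloor,\quad L=1+\Big\lfloor\frac\gamma{4K_0}\Big\rfloor.
\]
Both $K_0\sqrt{mc}$ and $K_0mc/L$ are at most $k/2$, so $n'\leq n$. Moreover, $e^{2K_0L}\leq e^{2K_0}e^{\gamma/2}$ and $4N=k(e^\gamma-1)\geq k\gamma e^{\gamma/2}$. Thus (\ref{design}) gives $\Jc\leq Km/\Lambda$, and $\Lambda\geq(m+\Lambda)/2$.

These upper bounds are matched by Theorem \ref{T1}. Indeed, (\ref{lb1}) and (\ref{lb3}) show that $m/N$ and $m/(m+k^2)$ are at most $K\Jc$ for every positive observer. For $k\geq1$, the same is true of $m/(m+\Cc(k,N))$. If $4N\geq k$, this follows from (\ref{lb2}), because $2+32N/k\leq(1+4N/k)^4$. If $4N<k$, it follows from (\ref{lb1}), because $\Cc(k,N)\geq4N\log2$. We have now established the following result.

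\begin{theorem}\label{T3}
For all $m\geq1$, all even $n\geq m$ and all $N>0$,
\[
\Jc_+^*(m,n,N)\asymp\frac mN+\frac m{m+\Lambda},
\]
where $\Lambda=\min\{k^2,k\log(1+4N/k)\}$ for $k=n-m\geq1$, and $\Lambda=0$ for $n=m$. The implied constants are absolute. The upper bound is achieved by observers which start in their ground state.
\end{theorem}

We can solve this relation for the order. Let $u=m/\varepsilon$ and $R=N/u$, with $\varepsilon$ sufficiently small and $R$ sufficiently large. By Theorem \ref{T3}, an error of at most $\varepsilon$ is achievable if $\Lambda\geq Ku$, and only if $\Lambda\geq u/K$. The condition on $k^2$ has a threshold $k\asymp\sqrt u$. For the other condition, write $k=uv$. Then $\Cc(k,N)/u=v\log(1+4R/v)$ is increasing in $v$. For $v\leq1$ it lies between $v\log R$ and $v\log(5R)+\sqrt v$. So the threshold is $v\asymp1/\log R$, and we obtain the following.

\begin{corollary}\label{C1}
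There are absolute constants $\varepsilon_0>0$ and $R_0>1$ such that, if $\varepsilon\leq\varepsilon_0$ and $N\geq R_0m/\varepsilon$, the least order $n$ of a positive observer with $\Jc\leq\varepsilon$ using at most $N$ quanta satisfies
\[
n-m\asymp\sqrt{\frac m\varepsilon}+\frac m{\varepsilon\log(\varepsilon N/m)}.
\]
If the number of quanta is unrestricted, the second term is absent.
\end{corollary}

For comparison, suppose that each variable has its own positive observer, with $N$ unrestricted and $\varepsilon\leq\varepsilon_0/2$. At least half of these observers must have an error of at most $2\varepsilon$. Corollary \ref{C1} with $m=1$ then shows that the least total order is of the size $m/\sqrt\varepsilon$. The saving from joint estimation has a price, however. By the same corollary, an excess order of the size $\sqrt{m/\varepsilon}$ requires a number of quanta which is exponential in $\sqrt{m/\varepsilon}$.

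\section{Illustrative Example}
We compare three observers for the plant in the example of \cite{PH16}, for which $m=2$. We take $T=1$ and a plant state with $\langle z_p\rangle=0$ and $\langle z_pz_p^T\rangle=I$. The values below follow directly from (\ref{cost}).

The observer chosen in \cite{PH16} has $n=2$, $R_o=I$, $\beta=-I$ and $C=I$. Started in the vacuum state, it uses $N=1/2$ quanta and has $\Jc=2$. The bound (\ref{law}) is $1/\log2\approx1.44$. No number of quanta can bring the error below one at this order.

Next, take twenty oscillators with $R_o=\diag(\pi jI_2)$ for $j=1,\ldots,20$. Let $B=[I_2\cdots I_2]^T$ and $C=B^T/20$, and use the vacuum state. This positive observer has $n=40$ and $N=10$. The transient and the vacuum noise each contribute $0.05$, so that $\Jc=0.1$. By Theorem \ref{T1}, every observer with these resources has $\Jc\geq0.072$.

Finally, take the observer of Section \ref{sec:squeeze} with $n=4$, $N=10^4$ and $\eta=0.1$. As $r=m$, we can use $U=I$ and $\Omega=0$. Then $\lambda\approx7.71$ and $\Jc\leq1.1/(2\lambda)<0.072$. By Theorem \ref{T1}, every observer with these resources has $\Jc\geq0.054$.

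\end{document}
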